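\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{rmk}{Remark}

\title{A Short Proof of the Explicit Solution for the Two-Bidder All-Pay Auction with Independent Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Ding (2026) that the two-bidder all-pay auction has an explicit equilibrium, and that all equilibria induce the same joint distribution of each bidder's value and bid. As in that theorem, values are private, independent, bounded and almost surely positive, and their distributions are otherwise arbitrary. After a change of index, both bidders use the same bid function, whose optimality is read off the sign of an integrand. Uniqueness follows from the zero-sum structure of the auction and a telescoping sum. The proof needs no preliminary analysis of gaps or atoms in the bid distributions, and no differential equation.
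\end{abstract}

\section{Introduction}

This paper revisits the equilibrium of the all-pay auction between two bidders whose values are private and independent. \citet{amann1996} characterize it for distributions with positive densities, and \citet{siegel2014} does so for finitely many types. \citet[Theorem~1]{ding2026} obtains a closed-form equilibrium for all distributions with bounded support and no atom at zero, and shows that each bidder's joint distribution of value and bid is unique. Our contribution is a simpler proof of that theorem, with the same hypotheses and the same conclusion.

The difficult half of the theorem is uniqueness. The existing proof takes an unknown equilibrium and shows that it is regular enough to be differentiated. It begins by importing from earlier work that the bid distributions have a common support, no gaps and no atoms at positive bids. It then represents the equilibrium by continuous functions of quantiles, proves that these are convex, and proves that the function matching the two bidders' quantiles is locally absolutely continuous, as is its inverse. The first-order conditions can then be combined almost everywhere and integrated. Lastly, the proof determines which bidder may have an atom at zero and verifies the resulting formula.

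We verify the formula first and then use it as a test for any other equilibrium. Once each bidder's payoff is divided by that bidder's value, the auction is strategically a zero-sum game, so its equilibria are interchangeable (Lemma~\ref{lem:swap}). The explicit bids are therefore best responses to the opponent's strategy in \emph{every} equilibrium. These bids fill an interval, and only one bid distribution on that interval can make them optimal (Lemma~\ref{lem:identify}). Hence we never have to rule out gaps or atoms in the unknown equilibrium, or differentiate it. The only calculus in the proof is one substitution in an integral of the primitives.

Apart from \citet{ding2026}, the closest work is \citet[Theorems~5 and~6]{zheng2019}, who derives integral equations for the equilibrium bid distributions under general type distributions. \citet[Lemma~5 and Corollary~2]{lu2026} deduce from these equations the probability that each bidder bids zero. Their calculation is brief, but its input is Zheng's characterization, in which the regularity analysis has already been done. We use neither result.

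Several ingredients are borrowed, and each is proved here in the form needed. Strategically zero-sum games are due to \citet{moulin1978}; see \citet{hwang2020} for their use in uniqueness arguments, including for contests. We take the idea of viewing the two-bidder all-pay auction in this way from \citet{pavlov2023}, who shows that, with independent private values and no reserve price, its communication equilibria are payoff equivalent to the Bayesian Nash equilibrium. Lemma~\ref{lem:identify} is a variant of the incentive-inequality argument for revenue equivalence \citep{myerson1981}, used here to recover winning probabilities from payments. The index and the functions $K_i$ below appear in \citet[Appendices~A.4 and~A.6]{ding2026} as tools for comparative statics, after the formula has been established. Our final step, from marginal to joint distributions, follows Claim~1 of that paper. What we add is the combination of these ideas into a proof that makes the regularity analysis unnecessary.

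Section~\ref{sec:eq} sets out the model, states the two lemmas and the theorem, and explains the argument. Section~\ref{sec:conclusion} offers closing comments. The Appendix contains the complete proofs.

\section{The Explicit Equilibrium}\label{sec:eq}

Two bidders compete for one prize. Their private values $v_1,v_2$ are independent, and the c.d.f.\ $F_i$ of $v_i$ has bounded support in $\mathbb R_+$ and satisfies $F_i(0)=0$. They submit nonnegative bids simultaneously. The higher bid takes the prize, a fair coin settles ties, and both bids are paid. Throughout, $j$ denotes the opponent of bidder $i$.

A mixed strategy assigns a distribution of bids measurably to each value. We describe it by a random bid $X_i$, distributed jointly with $v_i$ and independent of the opponent's value and bid. Against a random bid $Z$, the bid $b$ wins with probability
\[
    W_Z(b):=\Pr(Z<b)+\tfrac12\Pr(Z=b).
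\]
The set of best responses to $Z$ at a value $v>0$ is
\[
    BR(v;Z):=\operatorname*{arg\,max}_{b\ge0}\,\{vW_Z(b)-b\}.
\]
A pair $(X_1,X_2)$ is a Bayesian Nash equilibrium (BNE) if $X_i\in BR(v_i;X_j)$ almost surely for $i=1,2$.\footnote{Equivalently, $F_i$-almost every type puts probability one on best responses. The event in question is measurable because $\sup_b\{vW_Z(b)-b\}$ is Lipschitz in $v$.}

Suppose that $a\in BR(v;Z)$ and $b\in BR(v';Z)$, with $a<b$. Neither type gains by using the other's bid, so
\begin{equation}\label{eq:ic}
    \frac{b-a}{v'}\le W_Z(b)-W_Z(a)\le\frac{b-a}{v},
    \qquad\text{and in particular } v\le v'.
\end{equation}

Uniqueness rests on the next two lemmas, which are proved in Appendices~\ref{app:swap} and~\ref{app:identify}.

\begin{lemma}[Interchangeability]\label{lem:swap}
If $(X_1,X_2)$ and $(Y_1,Y_2)$ are BNE, then so are $(X_1,Y_2)$ and $(Y_1,X_2)$.
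\end{lemma}

\begin{lemma}[Best responses identify the opponent]\label{lem:identify}
Let $\bar b>0$, and let $X$ and $Y$ be random bids in $[0,\bar b]$. Suppose that, for each $b$ in a dense subset $D$ of $(0,\bar b)$, there is a value $v(b)>0$ at which $b$ is a best response to both $X$ and $Y$. Then $X$ and $Y$ have the same distribution.
\end{lemma}

To state the formula, define for $p\in(0,1]$
\[
    Q_i(p):=\inf\{v:F_i(v)\ge p\},
    \qquad
    S_i(p):=\int_p^1\frac{ds}{Q_i(s)}.
\]
The quantile function $Q_i$ is positive, bounded and nondecreasing. We may take $v_i=Q_i(p_i)$, where $p_1,p_2$ are independent and uniform on $(0,1]$. A function $b_i$ of the quantile then defines a strategy, namely the conditional distribution of $b_i(p_i)$ given $v_i$. Put $S_i(0):=\lim_{p\downarrow0}S_i(p)\in(0,\infty]$, and number the bidders so that $S_1(0)\ge S_2(0)$.

\begin{theo}[\citealp{ding2026}]\label{theo:main}
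In the auction above, let $\alpha:=S_1^{-1}(S_2(0))$, and let $\phi:=S_2^{-1}\circ S_1$ on $[\alpha,1]$. The bid functions
\begin{equation}\label{eq:bids}
    b_1(p)=
    \begin{cases}
        0 & p\le\alpha,\\[2pt]
        \displaystyle\int_\alpha^p Q_2(\phi(s))\,ds & p>\alpha,
    \end{cases}
    \qquad
    b_2(p)=\int_0^p Q_1(\phi^{-1}(s))\,ds
\end{equation}
form a BNE. In every BNE, pure or mixed, the value and bid of each bidder $i$ have the same joint distribution as $(Q_i(p_i),b_i(p_i))$.
\end{theo}

The inverses exist because $S_i$ is a continuous, strictly decreasing bijection from $[0,1]$ onto $[0,S_i(0)]$, viewed in the extended real line. Thus $\alpha\in[0,1)$, with $\alpha=0$ exactly when $S_1(0)=S_2(0)$. The map $\phi$ is a strictly increasing bijection from $[\alpha,1]$ onto $[0,1]$, with inverse $S_1^{-1}\circ S_2$.

Appendix~\ref{app:main} proves the theorem. The idea behind the verification is to describe bidder $i$ by the \emph{index} $t_i:=S_i(p_i)$, so that stronger types have lower indices. The value at index $t$ is
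\begin{equation}\label{eq:K}
    K_i(t):=
    \begin{cases}
        Q_i(S_i^{-1}(t)) & 0\le t<S_i(0),\\
        0 & t\ge S_i(0),
    \end{cases}
\end{equation}
where the second line is a convention for indices that never occur. It turns out that $K_i$ is also the probability density of $t_i$. The product of one's own value and the opponent's density is then $K_1K_2$ for both bidders. As in a symmetric auction, they can therefore share one bid function,
\begin{equation}\label{eq:B}
    B(t):=\int_t^\infty K_1(u)K_2(u)\,du,
\end{equation}
and \eqref{eq:bids} says precisely that $b_i=B\circ S_i$.

\begin{eg}
Let $v_1$ be uniform on $[0,1]$ and let $v_2=2$. Then $S_1(p)=-\ln p$ and $S_2(p)=(1-p)/2$. Hence $K_1(t)=e^{-t}$ is the exponential density, and $K_2$ is the uniform density on $[0,1/2)$. The common bid function is $B(t)=2\max\{e^{-t}-e^{-1/2},0\}$, which gives
\[
    b_1(p)=2\max\{p-e^{-1/2},0\},
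    \qquad
    b_2(p)=2e^{-1/2}(e^{p/2}-1),
\]
in agreement with Example~2 of \citet{ding2026}. Bidder 1 bids zero at exactly those indices that bidder 2 never has.
\end{eg}

\section{Conclusion}\label{sec:conclusion}

This paper proves Theorem~\ref{theo:main} by checking one equilibrium and comparing every other equilibrium with it. The absence of gaps and of atoms at positive bids, which the earlier proof takes as its starting point, is here a consequence of the formula. The argument also shows where the structure of the model matters. Independence makes every type of a bidder face the same winning probabilities. With two bidders, a gain in one bidder's winning probability is an equal loss for the other, and this produces the cancellation behind Lemma~\ref{lem:swap}. We make no claim about correlated values or more than two bidders.

\appendix
\numberwithin{equation}{section}

\section{Omitted proofs}

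\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

Draw both $X_i$ and $Y_i$ conditionally on the same value $v_i$, with $(v_1,X_1,Y_1)$ independent of $(v_2,X_2,Y_2)$. A zero bid earns at least zero, so no best response exceeds the value. Thus $X_i/v_i$ and $Y_i/v_i$ lie in $[0,1]$ almost surely, and the normalized payoffs
\[
    u_i(Z_i,Z_j):=\mathbb E\bigl[W_{Z_j}(Z_i)-Z_i/v_i\bigr],
    \qquad Z_1\in\{X_1,Y_1\},\quad Z_2\in\{X_2,Y_2\},
\]
are finite. By independence, $\mathbb E[W_{Z_j}(Z_i)]$ is the probability that bidder $i$ wins. Exactly one bidder wins, so
\[
    u_1(Z_1,Z_2)+u_2(Z_2,Z_1)=1-\mathbb E[Z_1/v_1]-\mathbb E[Z_2/v_2].
\]
Add this identity at $(X_1,X_2)$ and $(Y_1,Y_2)$, and subtract it at $(X_1,Y_2)$ and $(Y_1,X_2)$. The right-hand sides cancel, leaving
\[
    \sum_{i=1}^2\bigl[u_i(X_i,X_j)-u_i(Y_i,X_j)\bigr]
    +\sum_{i=1}^2\bigl[u_i(Y_i,Y_j)-u_i(X_i,Y_j)\bigr]=0.
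\]
Each of the four brackets is the expectation of an almost surely nonnegative random variable: the loss from replacing a best response by another bid, divided by $v_i$. All four losses therefore vanish almost surely. That is, $Y_i\in BR(v_i;X_j)$ and $X_i\in BR(v_i;Y_j)$ almost surely for $i=1,2$. \qed

\subsection{Proof of Lemma~\ref{lem:identify}}\label{app:identify}

Write $c(b):=1/v(b)$. For $a<b$ in $D$, both $W=W_X$ and $W=W_Y$ satisfy
\[
    (b-a)c(b)\le W(b)-W(a)\le(b-a)c(a),
    \qquad
    0\le1-W(b)\le(\bar b-b)c(b).
\]
The first pair of inequalities is \eqref{eq:ic}, and it shows that $c$ is nonincreasing. The second pair holds because $b$ is at least as good as every bid above $\bar b$, and such bids win surely. Hence $\Delta:=W_X-W_Y$ satisfies
\[
    |\Delta(b)-\Delta(a)|\le(b-a)\bigl(c(a)-c(b)\bigr),
    \qquad
    |\Delta(b)|\le(\bar b-b)c(b).
\]
Fix $a\in D$ and $\epsilon>0$. Choose $a=a_0<a_1<\dots<a_n$ in $D$ so that $\bar b-a_n$ and all the steps $a_k-a_{k-1}$ are at most $\epsilon$. Then
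\[
    |\Delta(a)|\le\epsilon\sum_{k=1}^n\bigl(c(a_{k-1})-c(a_k)\bigr)+\epsilon\,c(a_n)=\epsilon\,c(a).
\]
Since $\epsilon$ is arbitrary, $W_X=W_Y$ on $D$. Any random bid $Z$ satisfies $\Pr(Z\le y)=\lim_{b\downarrow y}W_Z(b)$. Taking this limit along $D$ shows that the c.d.f.s of $X$ and $Y$ agree on $[0,\bar b)$, and both equal one at $\bar b$. \qed

\subsection{Proof of Theorem~\ref{theo:main}}\label{app:main}

\emph{The common bid function.} The function $K_i$ in \eqref{eq:K} is bounded, nonincreasing, and positive exactly on $[0,S_i(0))$. This interval is the range of the index $t_i=S_i(p_i)$, and $v_i=K_i(t_i)$. For $p>0$, the function $S_i$ is decreasing and Lipschitz on $[p,1]$, with derivative $-1/Q_i$ almost everywhere. The substitution $u=S_i(s)$ gives
\[
    \int_0^{S_i(p)}K_i(u)\,du=\int_p^1\frac{Q_i(s)}{Q_i(s)}\,ds=1-p=\Pr\bigl(t_i\le S_i(p)\bigr).
\]
So $t_i$ has density $K_i$. Consequently the function $B$ in \eqref{eq:B} is finite, and
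\[
    B(S_i(p))=\mathbb E\bigl[K_j(t_i)\mathbf 1\{t_i\ge S_i(p)\}\bigr]=\int_0^pK_j(S_i(s))\,ds=b_i(p).
\]
For the last equality, note that $K_1(S_2(s))=Q_1(\phi^{-1}(s))$ for $s>0$, while $K_2(S_1(s))$ is zero for $0<s\le\alpha$ and equals $Q_2(\phi(s))$ for $s>\alpha$.

Put $X_i:=b_i(p_i)=B(t_i)$, $\bar b:=B(0)$ and $T:=S_2(0)$. Since $K_1K_2$ is positive exactly on $[0,T)$, the function $B$ is a strictly decreasing bijection from $[0,T)$ onto $(0,\bar b]$, and it vanishes from $T$ on.

\medskip\noindent
\emph{Existence.} Fix an index $t\in[0,S_i(0))$ of bidder $i$, and define
\[
    \pi(s):=\int_s^\infty\bigl(K_i(t)-K_i(u)\bigr)K_j(u)\,du,\qquad s\ge0.
\]
The integrand is nonpositive for $u<t$ and nonnegative for $u>t$, so $\pi(s)\le\pi(t)$ for all $s$.

For $s<T$, the bid $B(s)$ wins against $X_j$ with probability $\Pr(t_j>s)=\int_s^\infty K_j(u)\,du$, so it earns exactly $\pi(s)$. Hence no bid in $(0,\bar b]$ earns more than $\pi(t)$. Neither does a higher bid, because $\bar b$ already wins with probability one. Neither does zero, because
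\[
    K_i(t)W_{X_j}(0)\le K_i(t)W_{X_j}(b)\le\pi(t)+b
    \qquad\text{for every } b\in(0,\bar b].
\]
If $t<T$, the prescribed bid $B(t)$ earns $\pi(t)$. If $t\ge T$, then $i=1$ and $K_2$ vanishes on $[t,\infty)$, so $\pi(t)=0$, and the prescribed bid $B(t)=0$ earns at least this much. In both cases $B(t)$ is a best response. Thus $(X_1,X_2)$ is a BNE.

\medskip\noindent
\emph{Uniqueness of the bid distributions.} Let $(Y_1,Y_2)$ be any BNE. By Lemma~\ref{lem:swap}, $Y_j$ is almost surely a best response to $X_i$. The bid $\bar b$ wins against $X_i$ with probability one, so $Y_j\le\bar b$ almost surely.

By Lemma~\ref{lem:swap} again, $X_i$ is almost surely a best response at $v_i$ to both $X_j$ and $Y_j$. Since $b_i$ is continuous, with $b_i(0)=0$ and $b_i(1)=\bar b$, the bid $X_i$ falls in each nonempty open subinterval of $(0,\bar b)$ with positive probability. Each such subinterval therefore contains a bid that is, at some positive value, a best response to both $X_j$ and $Y_j$. By Lemma~\ref{lem:identify}, $Y_j$ has the same c.d.f.\ $G_j$ as $X_j$. This holds for $j=1,2$.

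\medskip\noindent
\emph{Uniqueness of the joint distributions.} Fix $x,y$, and let $H:=\Pr(v_i\le x,\ Y_i\le y)$. The events
\[
    \{v_i\le x,\ Y_i>y\}\qquad\text{and}\qquad\{v_i>x,\ Y_i\le y\}
\]
have probabilities $F_i(x)-H$ and $G_i(y)-H$. If both were positive, each event would contain a realization with $v_i>0$ and $Y_i\in BR(v_i;Y_j)$. A strictly lower value would then have a strictly higher best response, contrary to \eqref{eq:ic}. Hence $H=\min\{F_i(x),G_i(y)\}$. This expression is the same for every BNE, including $(X_1,X_2)$, which proves the theorem. \qed

\end{document}
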